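# Optimal Average Consensus Under Bounded Communication Noise in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that cooperate over physical channels have signals of limited range, and often know nothing about the noise except a bound on its size. We determine how accurately such agents can compute the average of their initial values over a *directed* network. For $n$ values in $[-U,U]$, the least asymptotic error that any protocol can guarantee at agent $i$ is exactly $Um_i/n$. Here $m_i$ is the size of the largest set of other agents whose joint signal the noise can cancel. One on-off algorithm attains this value at all agents simultaneously and at a geometric rate, without knowledge of the graph or its weights. In particular, every strongly connected network has an explicit finite threshold on the signal range. Above it, the agents converge to the *exact* average for every bounded noise sequence. At or below it, no protocol does. Not knowing $n$ costs a factor of exactly two in the error. The results extend to time-varying graphs.

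*Keywords:* average consensus, bounded noise, directed graphs, minimax error, push sum, threshold group testing.

## I. Introduction

Average consensus is a basic step in distributed estimation, control and optimization. Over directed graphs with perfect links it is solved by the PushSum algorithm [2], which relies on conserving the sum of the states. Additive noise breaks this conservation.

Work on imperfect links falls into three groups.

(i) *Zero-mean random noise.* Decreasing step sizes give agreement on a random value that generally differs from the average [3]; see the survey [4]. Exact convergence on unbalanced graphs is obtained in [5], at a polynomial rate and with an exchanged variable that grows without bound.

(ii) *Unknown but bounded noise.* The articles [6]–[8] bound the residual disagreement of particular protocols.

(iii) *Digital links.* Exact averaging is possible when the symbols of each neighbor are received correctly [9], [10] or are only erased [11].

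The closest work is that of Khatana and Salapaka [1], whose NR-PushSum algorithm addresses unbalanced directed graphs with arbitrary bounded noise. Their main result [1, Theorem 4] states that, for a tolerance $\mu$ chosen in advance, the estimates have limits between $(\bar u-\mu)/(1+\mu)$ and $(\bar u+\mu)/(1-\mu)$, where $\bar u$ is the average. The signals used have size of order $1/\mu$. Unlimited amplification defeats any bounded noise, so accuracy must be measured at a given signal range. This raises two questions:

1. For a given network, noise bound and signal range, what is the smallest tolerance that any protocol can guarantee? Can it be zero?
2. Can agents that do not know the network attain it?

Our contributions are as follows.

1) We determine the optimal tolerance for every fixed network, every agent and every signal range (Theorems 1 and 3). The lower bound covers nonlinear, randomized and centrally designed protocols. To our knowledge, no earlier work determines this quantity.

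2) We give a necessary and sufficient condition for exact average consensus (Corollary 1). Under the graph and noise assumptions of [1], it holds at a finite signal range. No linear protocol, including NR-PushSum, is exact at any finite range (Proposition 1).

3) We propose the Alarm-and-Eliminate algorithm, **AE-Consensus**, which has these properties:

- a) It attains the optimal tolerance at all agents at once, on fixed or time-varying graphs, with no stochasticity condition on the weights.
- b) Its rate is geometric, and no protocol approaches the exact average faster than geometrically (Theorem 2).
- c) It uses no information about the graph other than $n$. Without $n$ it loses a factor of two, which is unavoidable (Proposition 2). It needs distinct indices or private coin flips, which is also unavoidable (Proposition 3).

Several tools are borrowed. One-bit flooding and superimposed codes are used in beeping networks [12]. Our alarms spread as in bootstrap percolation, which is related to resilient consensus in [13]. From the viewpoint of one agent, an alarm is a threshold group test with a gap [14], and the first step of Lemma 3 is the cover-free argument for such tests [15], [16]. Midpoint estimates are standard in set-membership estimation [17]. What is new is that the gap of these tests is exactly the quantity that limits every protocol, and that the limit can be reached without knowing the gap.

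Section II formulates the problem and Section III gives the algorithm. Section IV contains the analysis, Section V treats specific networks, and Section VI concludes.

## II. Definitions, Notations and Problem Description

### A. Setup

The agents are $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. Agent $j$ holds $u_j\in[-U,U]$, and $\bar u:=\frac1n\sum_j u_j$. At instant $k=0,1,\dots$, agent $j$ sends $x_j(k)$ and agent $i$ receives

$$r_i(k)=\sum_{j\ne i}p_{ij}(k)\,x_j(k)+\eta_i(k). \tag{1}$$

The weight $p_{ij}(k)\ge0$ is positive exactly when there is a link from $j$ to $i$. With fixed weights, (1) is the quantity that enters the updates of PushSum and NR-PushSum. In that case we write $W_i:=\sum_{j\ne i}p_{ij}$.

**Assumption 1.** For all $i$ and $k$, $|\eta_i(k)|\le\Delta_i$, where $\Delta_i>0$ is known to agent $i$.

Every such noise sequence is *admissible*. It may be biased and may depend on the signals. The link bounds $\delta_{ij}$ of [1] correspond to $\Delta_i=\sum_j\delta_{ij}$.

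### B. Definitions and notations

**Definition 1 (Protocol).** A protocol gives the signal $x_j(k)$ and the estimate $z_j(k)$ as functions of $u_j$, of $r_j(0),\dots,r_j(k-1)$, and of a random seed independent of the initial values. The functions may depend on $j$ and on the whole network.

**Definition 2 (Swing).** A protocol has swing $A$ if each agent $j$ has a fixed interval $I_j$ of length $A$ that contains all its signals, for all seeds, initial values and admissible noise.

Vector signals, such as the pairs used by PushSum, are allowed. In that case (1), Assumption 1 and Definition 2 apply to each coordinate.

**Definition 3 (Optimal tolerance).** The number $\mu_i^*(A)$ is the infimum of all $\mu$ for which some protocol of swing $A$ has the following property. For almost every seed, $\limsup_k|z_i(k)-\bar u|\le\mu$ for all initial values and all admissible noise.

**Definition 4 (Maskable set).** A set $S\subseteq\mathcal V$ is *audible* at instant $k$ if

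$$A\sum_{j\in S}p_{lj}(k)>2\Delta_l\quad\text{for some } l\notin S. \tag{2}$$

It is *maskable* if it is never audible. The empty set is maskable, so we can define

$$m_i:=\max\{|S|:\ S\text{ is maskable and } i\notin S\}. \tag{3}$$

**Assumption 2.** There is an integer $B\ge1$ such that every set that is not maskable is audible at least once in any $B$ consecutive instants.

Assumption 2 holds automatically for fixed weights, with $B=1$, and for periodic weights. It also holds if the links of any $B$ consecutive instants form a strongly connected graph and $Ap_{ij}(k)>2\Delta_i$ on every link. The agents do not know $B$.

### C. Linear protocols with noisy communication

NR-PushSum uses fixed weights and the update

$$x_i(k+1)=\big(1-\beta(k)(1-p_{ii})\big)x_i(k)+\beta(k)r_i(k)+\theta(k)x_i(0),$$

where $x_i(0)=u_i$. A second state $y_i$ follows the same rule from $y_i(0)=1$, and $z_i=x_i/y_i$. The sequences $\beta(k)\in[0,1)$ and $\theta(k)\ge0$ are summable, so the swing is finite.

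Call a protocol *linear* if its signals are affine functions of the agent's initial value and past receptions. Its estimates may be arbitrary.

**Proposition 1.** *On a fixed strongly connected graph, a linear protocol of swing $A$ cannot guarantee any agent a tolerance below $\tau_0U(n-1)/n$, where*

$$\tau_0:=\min\Big\{1,\ \min_l\frac{2\Delta_l}{AW_l}\Big\}>0 .$$

*Proof.* Fix an agent $i$ and the seed. For $|\tau|\le1$, let $u^\tau_i=0$ and $u^\tau_j=\tau U$ for $j\neq i$. By linearity, the noiseless run from $u^\tau$ has signals $x^\tau_j(k)=x^0_j(k)+\tau h_j(k)$. Comparing $\tau=1$ with $\tau=-1$ gives $|h_j(k)|\le A/2$ in each coordinate.

Now start from $u^\tau$ with $\tau=\pm\tau_0$, and apply the noise

$$\eta_i(k)=-\tau\sum_{j\ne i}p_{ij}h_j(k),\qquad \eta_l(k)=\tau p_{li}h_i(k)\quad(l\ne i).$$

It is admissible by the choice of $\tau_0$. By induction on $k$, agent $i$ sends and receives what it does in the noiseless run from $u^0$, while every other agent sends and receives what it does in the noiseless run from $u^\tau$. So $z_i(k)$ is the same for both signs of $\tau$. The two averages differ by $2\tau_0U(n-1)/n$. ∎

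**Remark 1.** As stated in the arXiv version, [1, Theorem 4] needs a correction. Take two agents, all weights $1/2$, zero noise and $u_1>u_2$. Then $y_1(k)=y_2(k)=1+\sum_{s<k}\theta(s)$, and $g:=x_1-x_2$ satisfies $g(k+1)=(1-\beta(k))g(k)+\theta(k)g(0)$. Hence, for every $k$ and every choice of $\theta$,

$$z_1(k)-z_2(k)\ge(u_1-u_2)\prod_{s\ge0}(1-\beta(s))>0 .$$

For small $\mu$, the two limits cannot both lie in the stated interval. The proof in [1] applies Wolfowitz's theorem, which concerns finite families of matrices, to an infinite family that tends to the identity. We use no result of [1] below.

## III. The Alarm-and-Eliminate Algorithm

AE-Consensus combines two mechanisms.

1. The agents raise alarms that the noise may suppress but cannot create.
2. Each agent discards every hypothesis about the initial values that fails to explain an alarm it has heard. It draws no conclusion from silence, and therefore needs no model of the network.

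**Alarms.** An alarm of duration $N$ occupies $N$ consecutive instants. It begins with a set of *active* agents, called its initiators. Active agents send $A$ and the others send $0$. An inactive agent $i$ that receives $r_i(k)>\Delta_i$ becomes active for the rest of the alarm. An agent *hears* the alarm if it is active at the end.

**Labels and cells.** Agent $j$ has a label $\lambda_j\in\{0,1\}^{\mathbb N}$, and the labels are distinct. The label can be the index $j$ in binary, least significant digit first and padded with zeros. Anonymous agents use private fair coin flips, which give distinct labels almost surely.

For an integer $L\ge1$, the *cell* $q_L(\lambda,v)$ of a pair $(\lambda,v)$ consists of the first $L$ bits of $\lambda$ and the integer $\lfloor2^Lv\rfloor$ clipped to $[-4^L,4^L]$. Let $\Omega_L$ be the finite set of cells. The *test* $Q\subseteq\Omega_L$ is the alarm initiated by the agents $j$ with $q_L(\lambda_j,u_j)\in Q$.

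The tests come from cover-free families. The standard existence proof is in the Appendix.

**Lemma 1.** *For positive integers $N,d,L$, let*

$$c(N,d):=\big\lceil3(N+d)\,e^d(1+N/d)^d\big\rceil .$$

*There is a sequence $\mathcal Q(N,d,L)$ of $L\,c(N,d)$ subsets of $\Omega_L$ with the following property. For any disjoint $C,D\subseteq\Omega_L$ with $|C|\le N$ and $|D|=d$, some member contains $D$ and is disjoint from $C$.*

All agents use the lexicographically first such sequence.

**Schedule.** Epoch $t\ge0$ consists of the instants $2^t\le k<2^{t+1}$. For positive integers $a$ and $d$, define

$$H(a,d):=a(a+1)\,d(d+1)\,2^a\,c(2^a,d),\qquad L_t(a,d):=\Big\lfloor\frac{2^t}{H(a,d)}\Big\rfloor. \tag{4}$$

In epoch $t$, the agents go through the finitely many pairs $(a,d)$ with $L_t(a,d)\ge1$ in lexicographic order. For each pair they run all the tests of $\mathcal Q(2^a,d,L_t(a,d))$, each with duration $2^a$. The tests fit in the epoch, since they take at most

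$$\sum_{a,d\ge1}\frac{2^t}{a(a+1)d(d+1)}=2^t$$

instants. At unused instants the agents send $0$.

**Estimates.** A *hypothesis* is a nonempty finite list $\Xi$ of pairs $(\lambda,v)$ with $v\in[-U,U]$. Its mean $\bar\Xi$ is the average of its values $v$.

Agent $i$ *eliminates* $\Xi$ in epoch $t$ if, in that epoch, it hears a test $Q\subseteq\Omega_L$ that contains the cell $q_L$ of no entry of $\Xi$. Otherwise $\Xi$ *survives*. For $2^{t+1}\le k<2^{t+2}$, agent $i$ computes $z_i(k)$ from the survivors of epoch $t$ by one of two rules.

- *Midpoint rule ($n$ known).* Let $z^-$ and $z^+$ be the infimum and supremum of $\bar\Xi$ over survivors of length $n$. Set $z_i(k)=(z^-+z^+)/2$.
- *Shortest-list rule ($n$ unknown).* Set $z_i(k)=\bar\Xi$ for any survivor of least length.

For $k<2$, set $z_i(k)=u_i$. Survival depends on finitely many cells, so both rules are finite computations.

**Remark 2.** To decide what to send, agent $i$ needs only $u_i$, $\lambda_i$, $\Delta_i$, $A$ and the clock. It does not need $n$, $B$, $m_i$, the weights or even its own degrees.

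## IV. Convergence Analysis

We first prove bounds that apply to every protocol, and then show that AE-Consensus meets them.

### A. Limits for arbitrary protocols

**Theorem 1.** *Consider any protocol of swing $A$ and any agent $i$. There are two vectors of initial values, each with admissible noise, such that for every seed and every $k$ the errors $|z_i(k)-\bar u|$ in the two runs sum to at least $2Um_i/n$. Consequently $\mu_i^*(A)\ge Um_i/n$.*

*Proof.* Let $S$ attain the maximum in (3), and let $b_j$ be the midpoint of $I_j$. Give the agents in $S$ the value $U$ in one run and $-U$ in the other. Give all other agents the value $0$. In both runs, set $\eta_l(k)=0$ for $l\in S$ and

$$\eta_l(k)=-\sum_{j\in S}p_{lj}(k)\big(x_j(k)-b_j\big)\quad\text{for } l\notin S .$$

If the noise before instant $k$ is admissible, then $|x_j(k)-b_j|\le A/2$. Since (2) fails for $S$, this gives $|\eta_l(k)|\le\Delta_l$. By induction, the noise is admissible throughout.

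For $l\notin S$ we now have

$$r_l(k)=\sum_{j\notin S,\ j\ne l}p_{lj}(k)x_j(k)+\sum_{j\in S}p_{lj}(k)b_j .$$

By a second induction, the agents outside $S$ behave identically in the two runs. In particular $z_i(k)$ is the same in both, while the two averages are $\pm Um_i/n$. ∎

**Theorem 2.** *Let the weights be fixed, and put $K_i:=\max\{1,\lceil AW_i/(2\Delta_i)\rceil\}$. For any protocol of swing $A$ with scalar signals, any seed and any $k$, some initial values and admissible noise give*

$$|z_i(k)-\bar u|\ge\frac{n-1}{n}\,U\,K_i^{-k}.$$

*Proof.* The noiseless part of $r_i$ lies in a fixed interval of length $AW_i$. Cover this interval by $K_i$ intervals of length $2\Delta_i$, and let the noise move each reception to the nearest of their midpoints. With $u_i=0$, the estimate $z_i(k)$ then takes at most $K_i^k$ values. The average ranges over an interval of length $2U(n-1)/n$, and some point of this interval is at least the stated distance from all those values. ∎

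### B. Convergence of AE-Consensus

**Lemma 2.** *Let Assumptions 1 and 2 hold.*

*(i) An alarm without initiators is heard by no agent.*

*(ii) An alarm of duration at least $(n-1)B$ with more than $m_i$ initiators is heard by agent $i$.*

*Proof.* (i) While all agents send $0$, every agent $l$ receives $r_l(k)=\eta_l(k)\le\Delta_l$. So no agent becomes active.

(ii) Let $S_s$ be the active set after $s$ instants, and suppose that $i$ never becomes active. Every $S_s$ omits $i$ and has more than $m_i$ elements, so no $S_s$ is maskable.

Suppose that $S_s=S_{s+B}$. By Assumption 2, this set is audible at one of the $B$ intervening instants, say $k$. Some $l\notin S_s$ then receives

$$r_l(k)\ge A\sum_{j\in S_s}p_{lj}(k)-\Delta_l>\Delta_l$$

and becomes active, which is a contradiction. Hence the active set gains an agent every $B$ instants. It is nonempty at the start, so $S_{(n-1)B}=\mathcal V$. This contradicts the assumption on $i$. ∎

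By part (i), every test that is heard contains the cell of some agent. So the *true list* $((\lambda_j,u_j))_{j\in\mathcal V}$ survives at every agent in every epoch, and both estimation rules are well defined.

Fix an agent $i$ and put

$$a_0:=\lceil\log_2(nB)\rceil,\qquad H_i:=H(a_0,m_i+1).$$

Let $L_0$ be the least positive integer such that the labels have distinct prefixes of length $L_0$ and $2^{L_0}\ge1+\max_j|u_j|$. For random labels, the prefixes of length $L$ are distinct with probability at least $1-n^22^{-L-1}$.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and suppose that $L:=\lfloor2^t/H_i\rfloor\ge L_0$. Then every hypothesis $\Xi$ of length $n'\le n$ that survives at agent $i$ in epoch $t$ satisfies*

$$|\bar\Xi-\bar u|\le\frac{2Um_i}{n}+2^{-L}. \tag{5}$$

*Proof.* Since $L\ge L_0$, the $n$ agents occupy distinct cells of $\Omega_L$. Let $C\subseteq\Omega_L$ be the set of cells of the entries of $\Xi$. Let $M$ be the set of agents whose cells are not in $C$.

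*Claim:* $|M|\le m_i$.

Suppose not, and let $D$ consist of the cells of $m_i+1$ agents of $M$. Then $C\cap D=\emptyset$ and $|C|\le n\le2^{a_0}$. By Lemma 1, some $Q$ in $\mathcal Q(2^{a_0},m_i+1,L)$ contains $D$ and is disjoint from $C$. This test is run in epoch $t$. It has duration $2^{a_0}\ge nB$ and at least $m_i+1$ initiators. By Lemma 2(ii), agent $i$ hears it and eliminates $\Xi$. This contradiction proves the claim.

Let $v_1,\dots,v_{n'}$ be the values in $\Xi$. Each agent $j\notin M$ shares its cell with some entry $e(j)$ of $\Xi$. The map $j\mapsto e(j)$ is injective, because the agents' cells are distinct. Since $|u_j|\le2^L-1$, the integer $\lfloor2^Lu_j\rfloor$ lies strictly between $-4^L$ and $4^L$. Sharing a cell therefore means $\lfloor2^Lv_{e(j)}\rfloor=\lfloor2^Lu_j\rfloor$, so $|v_{e(j)}-u_j|<2^{-L}$.

Put $w_e=1/n'-1/n$ if $e=e(j)$ for some $j\notin M$, and $w_e=1/n'$ otherwise. These numbers are nonnegative, and their sum is $1-(n-|M|)/n=|M|/n$. Moreover,

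$$\bar\Xi-\bar u=\frac1n\sum_{j\notin M}\big(v_{e(j)}-u_j\big)+\sum_{e=1}^{n'}w_ev_e-\frac1n\sum_{j\in M}u_j .$$

The first term has absolute value at most $2^{-L}$. Each of the other two has absolute value at most $U|M|/n$. The claim now gives (5). ∎

**Theorem 3 (Main result).** *Let Assumptions 1 and 2 hold. AE-Consensus sends only the signals $0$ and $A$. For every agent $i$, all initial values in $[-U,U]$, all admissible noise and all $k\ge4H_iL_0$, the following bounds hold.*

*(i) Under the midpoint rule,*

$$|z_i(k)-\bar u|\le\frac{Um_i}{n}+2^{-k/(4H_i)}. \tag{6}$$

*Consequently,*

$$\boxed{\ \mu_i^*(A)=\frac{U\,m_i}{n}\ }$$

*and AE-Consensus attains this value at all agents simultaneously.*

*(ii) Under the shortest-list rule, the error is at most twice the right side of (6). If $m_i=0$, no bound $U$ is needed: when hypotheses may take any real values, the error is at most $2\cdot2^{-k/(4H_i)}$ for all $u\in\mathbb R^n$.*

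*Proof.* Choose $t$ with $2^{t+1}\le k<2^{t+2}$, so that $2^t>k/4$. Then $L:=\lfloor2^t/H_i\rfloor$ satisfies $L\ge L_0$ and $L+1>k/(4H_i)$. Let $\rho$ be the right side of (5). It follows that $\rho/2$ is at most the right side of (6).

(i) The true list survives, so $z^-\le\bar u\le z^+$. By Lemma 3, both $z^+-\bar u$ and $\bar u-z^-$ lie in $[0,\rho]$. Therefore

$$|z_i(k)-\bar u|=\tfrac12\big|(z^+-\bar u)-(\bar u-z^-)\big|\le\rho/2 .$$

This proves (6), and hence $\mu_i^*(A)\le Um_i/n$. Theorem 1 gives the reverse inequality.

(ii) The true list survives, so a shortest survivor has length at most $n$. By Lemma 3, its mean is within $\rho$ of $\bar u$. If $m_i=0$, then in the proof of Lemma 3 the set $M$ is empty and every $w_e$ is zero. The bound $U$ is then never used. ∎

**Corollary 1 (Threshold for exact consensus).** *Let the weights be fixed and the graph strongly connected. With the convention $1/0=\infty$, define*

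$$A^*:=\max_{\emptyset\ne S\subsetneq\mathcal V}\ \min_{l\notin S}\ \frac{2\Delta_l}{\sum_{j\in S}p_{lj}} .$$

*Then $A^*\le\max\{2\Delta_l/p_{lj}:\ l\ne j,\ p_{lj}>0\}<\infty$, and the following hold.*

*(i) If $A>A^*$, then under either rule every agent converges geometrically to $\bar u$, for every admissible noise sequence.*

*(ii) If $A\le A^*$, there is an agent to which no protocol of swing $A$ can guarantee a tolerance below $U/n$.*

*Proof.* By strong connectivity, some link leaves every nonempty proper set $S$. This gives the bound on $A^*$. By (2), all these sets are audible exactly when $A>A^*$. In that case every $m_i$ is zero, and otherwise some $m_i$ is at least one. Apply Theorems 3 and 1. ∎

Consider the weights $p_{ij}=1/(1+|\mathcal N_j^O|)$ suggested in [1], where $|\mathcal N_j^O|$ is the out-degree of $j$, with noise at most $\delta$ on each link. Then $A^*\le2\delta\,d^I(1+d^O)$, where $d^I$ and $d^O$ are the largest in-degree and out-degree. This bound does not depend on $n$ or on the desired accuracy.

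The optimal tolerance is unchanged if unbounded random noise is added to the bounded noise.

**Corollary 2.** *Let the weights be fixed, and add to (1) independent centered Gaussian terms of variance at most $\sigma^2$, with $\sigma$ unknown. In epoch $t\ge1$, repeat each transmission $t^4$ times and compare the average reception with $\Delta_i+1/t$. Then there is $\gamma>0$ such that, almost surely, the midpoint rule satisfies*

$$|z_i(k)-\bar u|\le Um_i/n+\exp(-\gamma k/\log^4k)$$

*for all large $k$. No protocol of swing $A$ guarantees a tolerance below $Um_i/n$.*

*Proof.* The probability that some averaged Gaussian term in epoch $t$ exceeds $1/t$ in absolute value is at most $2n2^te^{-t^2/(2\sigma^2)}$. This is summable in $t$. By the Borel–Cantelli lemma, almost surely every late epoch is a run of the original epoch with noise bounds $\Delta_l+1/t$.

The inequalities (2) are strict and finite in number, so for large $t$ these bounds give the same maskable sets. Lemma 3 and the midpoint argument involve only one epoch, so they bound the error by $Um_i/n+2^{-2^t/H_i}$. This estimate is in use at instants $k$ with $2^{t+1}\le k\le2^{t+2}(t+1)^4$, which gives the rate. The proof of Theorem 1 applies to each realization of the Gaussian terms. ∎

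**Remark 3 (Cost).** For fixed $m_i$, (4) gives $H_i=O\big((nB)^{m_i+3}\log^2(nB)\big)$. We do not claim that this constant is optimal, and the elimination step is an exhaustive search.

When all $m_i$ are zero and the agents know $n$, $B$ and their indices, no search is needed. The agents take turns announcing the binary digits of $(u_j+U)/(2U)$, with one alarm per digit. By Lemma 2, all agents hold the same estimate, within $2U\cdot2^{-L}$ of $\bar u$, after $n(n-1)BL$ instants.

**Remark 4 (Other models).** Initial values in $[-U,U]^p$ are handled coordinatewise, and the formula for $\mu_i^*$ holds in the maximum norm.

The formula also holds if each link is observed separately, with its own noise bound $\delta_{lj}$. In that model, replace (2) by the condition that $Ap_{lj}(k)>2\delta_{lj}$ for some $j\in S$ and $l\notin S$. An agent becomes active when the reception on any link exceeds that link's bound. The proofs of Theorem 1 and Lemma 2 apply link by link, and Theorem 3 uses the channel only through Lemma 2.

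## V. Case Studies

### A. Rings and complete graphs

On a directed ring with weights $1/2$ and noise bound $\delta$, we have $A^*=4\delta$ for every $n$. Above this swing the optimal tolerance is $0$. At or below it, the optimal tolerance is $U(n-1)/n$, which the estimate $u_i/n$ attains without any communication.

On the complete graph with weights $1/n$ and $\Delta_i=\Delta$, a proper set of size $s$ is maskable exactly when $As/n\le2\Delta$. Therefore

$$\mu_i^*(A)=\frac Un\min\Big\{n-1,\ \Big\lfloor\frac{2n\Delta}{A}\Big\rfloor\Big\}.$$

For $n\Delta<A\le2n\Delta$, the noise can cancel the signal of any single agent, yet every agent learns the average to within $U/n$.

### B. Networks of unknown size

The factor of two in Theorem 3(ii) cannot be reduced.

**Proposition 2.** *Let $A=7$ and $\Delta_i=1$. Suppose that a protocol of swing $A$, whose rules depend neither on $n$ nor on the weights, guarantees tolerance $\kappa Um_i/n$ to every agent $i$ of every fixed strongly connected network. Then $\kappa\ge2$.*

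*Proof.* Take two agents with $p_{12}=p_{21}=1/3$ and $u_1=u_2=-U$. Here $m_1=0$, so $z_1(k)\to-U$ in the noiseless run.

Now add an agent $3$ with $u_3=U$, $p_{31}=1/3$ and $p_{13}=\varepsilon>0$. Choose $\varepsilon$ so small that $7\varepsilon\le2$ and $\varepsilon|x|\le1$ for all $x\in I_3$. The set $\{3\}$ is maskable, while $\{2\}$ and $\{2,3\}$ are not. Hence $m_1=1$.

Under the admissible noise $\eta_1(k)=-\varepsilon x_3(k)$ and $\eta_2=\eta_3=0$, agents $1$ and $2$ repeat their first run. So $z_1(k)\to-U$, whereas $\bar u=-U/3$. The limiting error is $2U/3=2Um_1/n$. ∎

### C. Identical deterministic agents

Theorem 3 fails without labels or coin flips. The proof is a symmetry argument in the style of [18], in which the noise hides the asymmetry of the graph.

Let $\mathcal V_1=\{1,2,3\}$ and $\mathcal V_2=\{4,5,6,7\}$. Join each group in a directed cycle with weights $1/3$. Add links of weight $1/9$ from every agent of $\mathcal V_2$ to all of $\mathcal V_1$, and from each $j\in\mathcal V_1$ to all of $\mathcal V_2\setminus\{j+4\}$. With self-weights $1/3$, the weight matrix is column stochastic, and all agents have the same outgoing weights. Take $\Delta_i=1$ and $A=9$.

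**Proposition 3.** *In this network $\mu_i^*(9)=0$ for every $i$. However, if all agents run the same deterministic rule with signals in $[0,9]$, they cannot all be guaranteed a tolerance below $U/7$.*

*Proof.* A set that contains some but not all agents of a group is audible along that group's cycle, since $9/3>2$. The set $\mathcal V_1$ is audible at agent $4$, and $\mathcal V_2$ is audible at agent $1$. So every $m_i$ is zero.

Now let all agents run one deterministic rule. Define $x^\pm(k)$ recursively as the signal of an agent with initial value $\pm U$ that received $(x^+(s)+x^-(s))/3$ at each instant $s<k$.

Give one group the value $U$ and the other the value $-U$. Suppose that all receptions before instant $k$ have the above form, under admissible noise. An agent with value $\pm U$ has $f\in\{2,3,4\}$ incoming links from the other group, so it receives

$$x^\pm(k)/3+f\,x^\mp(k)/9+\eta .$$

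The choice $\eta=(3-f)x^\mp(k)/9$ is admissible and makes this equal to $(x^+(k)+x^-(k))/3$. By induction, an agent with value $U$ produces the same estimates whichever group holds that value. The two averages are $\pm U/7$. ∎

**Remark 5.** Identical deterministic agents can still be exact at a larger finite swing. As in [1], let $P=[p_{ij}]$ be fixed, irreducible and column stochastic with positive diagonal. Then $P^T\to\pi\mathbf 1^\top$ as $T\to\infty$, for a positive vector $\pi$.

For each binary position, let $\phi_j$ be the digit of $(u_j+U)/(2U)$ in that position, and run $T$ steps of PushSum from $(G\phi_j,G)$. After division by $G$, the final pair of agent $i$ differs in each coordinate from $(\pi_i\sum_j\phi_j,\ \pi_in)$ by at most

$$n\max_{l,j}\big|(P^T)_{lj}-\pi_l\big|+\frac TG\sum_l\Delta_l .$$

Choose $T$ and then $G$, depending on the network, so that this is at most $\min_l\pi_l/8$. Then $n$ times the ratio of the two coordinates is within $2/7$ of the integer $\sum_j\phi_j$, and rounding recovers that integer. The error after $LT$ instants is therefore at most $2U\cdot2^{-L}$. All signals are bounded by $nG+T\sum_l\Delta_l$.

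## VI. Conclusion

Under bounded communication noise, the best accuracy available to an agent is set by the largest group of other agents that the noise can mask. AE-Consensus attains this accuracy at a geometric rate without knowing the graph. Above an explicit finite swing it reaches the exact average, which no linear protocol can do. Two questions remain open: the best constant in the geometric rate, and whether the optimal tolerance below the threshold can be approached with communication and computation polynomial in $n$.

## Appendix: Proof of Lemma 1

We have $|\Omega_L|+1=2\cdot8^L+2^L+1\le19\cdot8^{L-1}<e^{3L}$. So there are fewer than $e^{3L(N+d)}$ pairs $(C,D)$.

Draw $L\,c(N,d)$ sets independently, placing each cell in each set independently with probability $d/(N+d)$. For a fixed pair $(C,D)$, a given set contains $D$ and is disjoint from $C$ with probability at least

$$\Big(\frac d{N+d}\Big)^d\Big(1+\frac dN\Big)^{-N}\ge e^{-d}(1+N/d)^{-d}.$$

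By the definition of $c(N,d)$, the probability that none of the sets does so is at most $e^{-3L(N+d)}$. A union bound over the pairs shows that the sequence fails with probability less than one. ∎

## References

[1] V. Khatana and M. V. Salapaka, "Distributed average consensus over noisy communication links in directed graphs," arXiv:2211.10334, 2022. Journal version: "Noise resilient distributed average consensus over directed graphs," *IEEE Trans. Signal Inf. Process. Netw.*, 2023.

[2] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. IEEE FOCS*, 2003.

[3] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks with imperfect communication: Link failures and channel noise," *IEEE Trans. Signal Process.*, vol. 57, no. 1, 2009.

[4] Z. Chen, N. Michelusi, T. Charalambous, and K. Huang, "Distributed consensus, optimization, and learning under communication constraints," arXiv:2611.06524, 2026.

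[5] Y. Wang, M. Wang, and X. Cao, "Noise-robust distributed optimization over directed graphs with row stochastic matrices," arXiv:2609.29481, 2026.

[6] D. Bauso, L. Giarré, and R. Pesenti, "Consensus for switched networks with unknown but bounded disturbances," arXiv:math/0612834, 2006.

[7] A. Garulli and A. Giannitrapani, "Analysis of consensus protocols with bounded measurement errors," *Systems & Control Letters*, 2011.

[8] J. He, M. Zhou, P. Cheng, L. Shi, and J. Chen, "Consensus under bounded noise in discrete network systems: An algorithm with fast convergence and high accuracy," *IEEE Trans. Cybern.*, vol. 46, no. 12, 2016.

[9] R. Carli, F. Fagnani, P. Frasca, and S. Zampieri, "Efficient quantization for average consensus," arXiv:0903.1337, 2009.

[10] C.-S. Lee, N. Michelusi, and G. Scutari, "Finite rate distributed weight-balancing and average consensus over digraphs," arXiv:1901.00611, 2019.

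[11] R. T. Sukhavasi and B. Hassibi, "Tree codes improve convergence rate of consensus over erasure channels," arXiv:1204.0301, 2012.

[12] A. Czumaj and P. Davies, "Communicating with beeps," arXiv:1505.06107, 2015.

[13] H. Zhang, E. Fata, and S. Sundaram, "A notion of robustness in complex networks," *IEEE Trans. Control Netw. Syst.*, 2015.

[14] P. Damaschke, "Threshold group testing," in *General Theory of Information Transfer and Combinatorics*, Springer, 2006.

[15] H.-B. Chen and H.-L. Fu, "Nonadaptive algorithms for threshold group testing," *Discrete Applied Mathematics*, 2009.

[16] M. Cheraghchi, "Improved constructions for non-adaptive threshold group testing," arXiv:1002.2244, 2010.

[17] M. Milanese and A. Vicino, "Optimal estimation theory for dynamic systems with set membership uncertainty: An overview," *Automatica*, 1991.

[18] D. Angluin, "Local and global properties in networks of processors," in *Proc. ACM STOC*, 1980.
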